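\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathscr{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\linear}{\mathbb{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\opt}[1]{\widehat{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Linear convergence of single-loop bilevel methods\\ through a weighted maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

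\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for bilevel optimisation advance the inner problem and the adjoint equation by only one step per outer step. Suonperä and Valkonen proved local linear convergence of such methods when these steps satisfy two tracking inequalities. Their proof takes six lemmas and a three-point monotonicity theorem. We derive their theorem from one elementary lemma: each iteration contracts a weighted maximum of the outer, inner, and adjoint errors. The admissible step lengths and the radius of convergence are unchanged, while the hypotheses are weaker and the rate is better.
\end{abstract}

\section{Introduction}

Learning a regularisation parameter or a forward operator for an inverse problem leads to a bilevel problem
\begin{equation}
    \label{eq:problem}
    \min_{\alpha\in\A}~J(S_u(\alpha))+R(\alpha),
    \quad\text{where}\quad G(S_u(\alpha);\alpha)=0.
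\end{equation}
The equation is the optimality condition of the inner problem, and $R$ is a convex, possibly nonsmooth, regulariser. An exact forward-backward step for \eqref{eq:problem} requires both $S_u(\alpha)$ and its derivative, which solves an adjoint equation. Single-loop methods replace the two by running approximations, and update each of them once per outer step.

Suonperä and Valkonen proved linear convergence for two methods of this kind in \cite{SV22}. In \cite{SV25} they allowed arbitrary inner and adjoint solvers, subject to \emph{tracking inequalities}. Our subject is the main result of that paper, \cite[Theorem 2.12]{SV25}, on the local linear convergence of the outer iterates $\alpha^n$ to a critical point $\opt\alpha$. Its proof tests the implicit form of the outer step against $\alpha^{n+1}-\opt\alpha$. The resulting cross terms are handled by a three-point monotonicity theorem, Young's inequality with two tuned parameters, and the three-point identity. This is coupled with an induction that keeps the inner and adjoint errors below multiples of $\norm{\alpha^n-\opt\alpha}$.

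Later work has mainly widened the setting. Dizon and Valkonen \cite{DV} cover general outer methods by bounding weighted sums of the gradient errors and inserting these into inexact descent inequalities. Their theory is applied to nonsmooth inner problems in \cite{SV26}. Li, Pu, Chen, and Wu \cite{LPCW} prove linear convergence through the small-gain theorem of robust control, for $R=0$, inner gradient steps, and an exact adjoint. These results have their own hypotheses and step length conditions, and we know of no shorter proof of \cite[Theorem 2.12]{SV25} based on them.

We measure the outer, inner, and adjoint errors together, by their weighted maximum $V_n$. Each new error is bounded directly by a multiple of $V_n$, so no cross terms arise. The three step length restrictions of \cite{SV25} make the three multiples less than one. This gives linear convergence from a whole neighbourhood of the solution, without the relative initialisation condition of \cite{SV25}. If that condition does hold, one further line shows that the maximum is always attained by the outer error, which therefore contracts at every step.

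The individual tools are known. Weighted maximum norms are standard for block iterations \cite{BT}, as are Lyapunov functions of maximum type for coupled systems \cite{JMW}. Our estimate of the forward step is Zarantonello's \cite{Z}; for its use with conditions imposed only relative to the solution, see \cite{GIGM}. Schmidt, Le Roux, and Bach \cite[Proposition 3]{SLB} treat gradient errors through the nonexpansiveness of the proximal map. From \cite[Lemmas 2.6--2.8]{SV25} we keep the splitting of the gradient error, the bound on the outer step and its insertion into the tracking inequalities, and one use of the reverse triangle inequality. All these estimates are derived below.

Section~\ref{sec:main} contains the setting and the complete proof. In Section~\ref{sec:comparison} we match its hypotheses and rate with those of \cite{SV25}.

\subsection*{Notation and basic concepts}

Throughout, $U$ and $\A$ are real Hilbert spaces, and $\linear(U;\A)$ denotes the bounded linear operators from $U$ to $\A$. We fix a self-adjoint, positive definite, invertible $Q\in\linear(U;U)$. For $u\in U$ and $p\in\linear(U;\A)$, let $\norm{u}_Q:=\norm{Q^{1/2}u}$ and $\norm{p}_{Q^{-1}}:=\norm{pQ^{-1/2}}$, so that $\norm{pu}\le\norm{p}_{Q^{-1}}\norm{u}_Q$. Closed balls are written $B(x,r)$, or $B_Q(x,r)$ in the $Q$-norm. The adjoint of the derivative of $S_u$ at $\alpha$ is $\nabla S_u(\alpha)\in\linear(U;\A)$.

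We need two textbook facts about a convex, proper, lower semicontinuous $R:\A\to\R\cup\{\infty\}$ and $\sigma>0$; see \cite{BC}. The proximal map $\prox_{\sigma R}:\A\to\dom R$ is nonexpansive, that is, $1$-Lipschitz. Moreover, $z=\prox_{\sigma R}(x)$ if and only if $x-z\in\sigma\partial R(z)$.

\section{A maximum norm approach}
\label{sec:main}

We describe the problem and the algorithm in Sections~\ref{sec:problem} and~\ref{sec:algorithm}, list the assumptions in Section~\ref{sec:assumptions}, and prove convergence in Section~\ref{sec:convergence}. The constants carry the same names as in \cite{SV25}.

\subsection{Problem description}
\label{sec:problem}

In \eqref{eq:problem}, let $J:U\to\R$ be Fréchet differentiable, and let $R$ be convex, proper, and lower semicontinuous. The inner problem enters only through its solution map $S_u$, which we take to be single-valued and differentiable. We write
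\[
    \Phi:=J\circ S_u,
    \quad\text{so that}\quad
    \nabla\Phi(\alpha)=\nabla S_u(\alpha)\nabla J(S_u(\alpha)).
\]
We fix a critical point $\opt\alpha$ together with its inner and adjoint solutions:
\begin{equation}
    \label{eq:oc}
    0\in\nabla\Phi(\opt\alpha)+\partial R(\opt\alpha),
    \qquad \opt u=S_u(\opt\alpha),
    \qquad \opt p=\nabla S_u(\opt\alpha).
\end{equation}

\subsection{Algorithm}
\label{sec:algorithm}

The method \cite[Algorithm 2.1]{SV25} uses an inner solver $A_u$, an adjoint solver $A_p$, and a step length $\sigma>0$. Starting from $(u^0,p^0,\alpha^0)\in U\times\linear(U;\A)\times\dom R$, it computes
\begin{equation}
    \label{eq:algorithm}
    \begin{cases}
        u^{n+1}:=A_u(u^n,\alpha^n),\\
        p^{n+1}:=A_p(u^{n+1},p^n,\alpha^n),\\
        \alpha^{n+1}:=\prox_{\sigma R}\bigl(\alpha^n-\sigma p^{n+1}\nabla J(u^{n+1})\bigr).
    \end{cases}
\end{equation}
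The solvers may vary with $n$, provided that the constants below do not. We will express the outer step through the map
\[
    P(\alpha):=\prox_{\sigma R}\bigl(\alpha-\sigma\nabla\Phi(\opt\alpha)\bigr).
\]
It is nonexpansive on $\A$, and $P(\opt\alpha)=\opt\alpha$ by \eqref{eq:oc}.

\subsection{Assumptions}
\label{sec:assumptions}

\begin{assumption}
\label{ass:main}
All constants here are nonnegative, with $r_\alpha,r_u,C_u,C_p>0$, $\kappa_u,\kappa_p>1$, and $0<\gamma_\alpha\le L_\alpha$. Set
\[
    r:=\min\{r_\alpha,\ r_u/(C_u+L_{S_u})\}
    \quad\text{and}\quad
    D:=B(\opt\alpha,r)\cap\dom R.
\]
The following hold for all $\alpha,\alpha_1,\alpha_2\in D$, $u\in B_Q(\opt u,r_u)$, and $p\in\linear(U;\A)$.
\begin{enumerate}[label=(\roman*)]
    \item\label{it:solution}
    \emph{Solution map.} We have $\norm{S_u(\alpha)-\opt u}_Q\le L_{S_u}\norm{\alpha-\opt\alpha}$, as well as
    \[
        \norm{\nabla S_u(\alpha)}_{Q^{-1}}\le N_{\nabla S_u}
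        \quad\text{and}\quad
        \norm{\nabla J(S_u(\alpha))}_Q\le N_{\nabla J}.
    \]

    \item\label{it:inner}
    \emph{Inner tracking.}
    \[
        \kappa_u\norm{A_u(u,\alpha_2)-S_u(\alpha_2)}_Q
        \le\norm{u-S_u(\alpha_1)}_Q+\pi_u\norm{\alpha_2-\alpha_1}.
    \]

    \item\label{it:adjoint}
    \emph{Adjoint tracking.}
    \begin{multline*}
        \kappa_p\norm{A_p(u,p,\alpha_2)-\nabla S_u(\alpha_2)}_{Q^{-1}}\\
        \le\norm{p-\nabla S_u(\alpha_1)}_{Q^{-1}}
        +C_S\norm{u-S_u(\alpha_2)}_Q+\pi_p\norm{\alpha_2-\alpha_1}.
    \end{multline*}

    \item\label{it:outer}
    \emph{Outer problem.} The map $\nabla J$ is $L_{\nabla J}$-Lipschitz in the $Q$-norm, and
    \begin{subequations}
    \begin{align}
        \label{eq:growth}
        \iprod{\nabla\Phi(\alpha)-\nabla\Phi(\opt\alpha)}{\alpha-\opt\alpha}
        &\ge\gamma_\alpha\norm{\alpha-\opt\alpha}^2,\\
        \label{eq:smooth}
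        \norm{\nabla\Phi(\alpha)-\nabla\Phi(\opt\alpha)}
        &\le L_\alpha\norm{\alpha-\opt\alpha},\\
        \label{eq:prox}
        \norm{P(\alpha)-\alpha}&\le\sigma C_R\norm{\alpha-\opt\alpha}.
    \end{align}
    \end{subequations}

    \item\label{it:step}
    \emph{Step length.} With $N_p:=N_{\nabla S_u}+C_pr_\alpha$ and $C_\alpha:=L_{\nabla J}N_pC_u+N_{\nabla J}C_p$, we have $\sigma<2(\gamma_\alpha-C_\alpha)/L_\alpha^2$ and
    \[
        \theta:=\sigma(C_\alpha+L_\alpha+C_R)
        \le\min\left\{
            \frac{(\kappa_u-1)C_u}{\pi_u+\kappa_uC_u},\
            \frac{(\kappa_p-1)C_p-C_S\kappa_u^{-1}C_u}{\pi_p+\kappa_pC_p+C_S\kappa_u^{-1}\pi_u}
        \right\}.
    \]
\end{enumerate}
\end{assumption}

\begin{remark}[Interpretation of the step length condition]
Clearing the denominators, the two bounds on $\theta$ read
\begin{subequations}
\begin{align}
    \label{eq:step-u}
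    C_u+\pi_u\theta&\le(1-\theta)\kappa_uC_u,\\
    \label{eq:step-p}
    C_p+C_S\kappa_u^{-1}(C_u+\pi_u\theta)+\pi_p\theta&\le(1-\theta)\kappa_pC_p.
\end{align}
\end{subequations}
In particular $\theta<1$. Let
\[
    \mu:=\gamma_\alpha-\sigma L_\alpha^2/2
    \quad\text{and}\quad
    \rho:=1-\sigma(\mu-C_\alpha).
\]
The remaining bound on $\sigma$ says that $\mu>C_\alpha$. Since $\sigma\mu\le\sigma L_\alpha\le\theta$, we get
\begin{equation}
    \label{eq:order}
    0<1-\theta\le1-\sigma\mu\le\rho<1.
\end{equation}
\end{remark}

\subsection{Convergence analysis}
\label{sec:convergence}

For iterates of \eqref{eq:algorithm} with $\alpha^n\in D$, we define the outer error, the tracking error, and their maximum by
\begin{gather*}
    d_n:=\norm{\alpha^n-\opt\alpha},
    \qquad
    e_n:=\max\left\{
        \frac{\norm{u^{n+1}-S_u(\alpha^n)}_Q}{C_u},\
        \frac{\norm{p^{n+1}-\nabla S_u(\alpha^n)}_{Q^{-1}}}{C_p}
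    \right\},\\
    V_n:=\max\{d_n,e_n\}.
\end{gather*}
The following lemma describes one iteration.

\begin{lemma}
\label{lem:step}
Let Assumption~\ref{ass:main} hold. If $\alpha^n\in D$ and $V_n\le r$, then $\alpha^{n+1}\in D$ and
\[
    d_{n+1}\le\rho V_n,
    \qquad
    \norm{\alpha^{n+1}-\alpha^n}\le\theta V_n,
    \qquad
    e_{n+1}\le(1-\theta)V_n.
\]
\end{lemma}

\begin{proof}
The outer step is $\alpha^{n+1}=P(\alpha^n-\sigma h-\sigma\xi)$, where $h:=\nabla\Phi(\alpha^n)-\nabla\Phi(\opt\alpha)$ and
\begin{align*}
    \xi&:=p^{n+1}\nabla J(u^{n+1})-\nabla\Phi(\alpha^n)\\
    &\phantom{:}=p^{n+1}[\nabla J(u^{n+1})-\nabla J(S_u(\alpha^n))]
    +[p^{n+1}-\nabla S_u(\alpha^n)]\nabla J(S_u(\alpha^n)).
\end{align*}
As $\norm{p^{n+1}}_{Q^{-1}}\le N_{\nabla S_u}+C_pV_n\le N_p$, we have $\norm{\xi}\le(N_pL_{\nabla J}C_u+C_pN_{\nabla J})V_n=C_\alpha V_n$. Expanding the square and using \eqref{eq:growth} and \eqref{eq:smooth}, we also have
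\[
    \norm{\alpha^n-\opt\alpha-\sigma h}^2
    \le(1-2\sigma\gamma_\alpha+\sigma^2L_\alpha^2)d_n^2
    =(1-2\sigma\mu)d_n^2
    \le(1-\sigma\mu)^2V_n^2.
\]
We compare $\alpha^{n+1}$ first with $P(\opt\alpha)=\opt\alpha$ and then with $P(\alpha^n)$. Nonexpansiveness, together with \eqref{eq:smooth} and \eqref{eq:prox}, gives
\begin{align*}
    \norm{\alpha^{n+1}-\opt\alpha}
    &\le\norm{\alpha^n-\opt\alpha-\sigma h}+\sigma\norm{\xi}\le\rho V_n,\\
    \norm{\alpha^{n+1}-\alpha^n}
    &\le\sigma\norm{h}+\sigma\norm{\xi}+\norm{P(\alpha^n)-\alpha^n}\le\theta V_n.
\end{align*}
In particular $\alpha^{n+1}\in D$.

It remains to use the tracking inequalities with $\alpha_1=\alpha^n$ and $\alpha_2=\alpha^{n+1}$. They apply to any $u$ within $Q$-distance $C_ur$ of a point of $S_u(D)$, because then $\norm{u-\opt u}_Q\le(C_u+L_{S_u})r\le r_u$. Thus \ref{it:inner} applies to $u^{n+1}$, and with \eqref{eq:step-u} it yields
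\[
    \norm{u^{n+2}-S_u(\alpha^{n+1})}_Q
    \le\kappa_u^{-1}(C_u+\pi_u\theta)V_n
    \le(1-\theta)C_uV_n.
\]
This is at most $C_ur$, so \ref{it:adjoint} applies to $u^{n+2}$. With \eqref{eq:step-p} it yields
\[
    \norm{p^{n+2}-\nabla S_u(\alpha^{n+1})}_{Q^{-1}}
    \le\kappa_p^{-1}\bigl[C_p+C_S\kappa_u^{-1}(C_u+\pi_u\theta)+\pi_p\theta\bigr]V_n
    \le(1-\theta)C_pV_n.
    \qedhere
\]
\end{proof}

Iterating the lemma proves the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\alpha^0\in D$.
\begin{enumerate}[label=\upshape(\alph*)]
    \item\label{it:absolute}
    If $e_0\le r$, then $\alpha^n\in D$ and $V_{n+1}\le\rho V_n$ for all $n\in\N$.
    \item\label{it:relative}
    If $e_0\le d_0$, then also $\norm{\alpha^{n+1}-\opt\alpha}\le\rho\norm{\alpha^n-\opt\alpha}$ for all $n\in\N$.
\end{enumerate}
In either case $\norm{\alpha^n-\opt\alpha}^2\le\rho^{2n}V_0^2$, which tends to zero linearly.
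\end{theorem}

\begin{proof}
Since $1-\theta\le\rho<1$ by \eqref{eq:order}, part \ref{it:absolute} follows from Lemma~\ref{lem:step} by induction. In case \ref{it:relative} we have $V_0=d_0\le r$, so \ref{it:absolute} applies. Whenever $V_n=d_n$, the lemma gives
\[
    e_{n+1}\le(1-\theta)d_n\le d_n-\norm{\alpha^{n+1}-\alpha^n}\le d_{n+1}.
\]
Hence $V_n=d_n$ for all $n$, and \ref{it:relative} follows from \ref{it:absolute}.
\end{proof}

\begin{corollary}
\label{cor:inner}
In either case of Theorem~\ref{thm:main}, $\norm{u^n-\opt u}^2\to0$ linearly.
\end{corollary}

\begin{proof}
We have $\norm{u^{n+1}-\opt u}_Q\le C_ue_n+L_{S_u}d_n\le(C_u+L_{S_u})\rho^nV_0$, and the $Q$-norm is equivalent to the norm of $U$.
\end{proof}

\section{Comparison with the original result}
\label{sec:comparison}

In Section~\ref{sec:hypotheses} we check that Theorem~\ref{thm:main} and Corollary~\ref{cor:inner} contain \cite[Theorem 2.12 and Corollary 2.13]{SV25}. In Section~\ref{sec:rate} we compare the rates.

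\subsection{Hypotheses}
\label{sec:hypotheses}

We read \cite[Assumption 2.2]{SV25} as the proof of \cite[Lemma 2.7]{SV25} does: the chosen root $(\opt u,\opt p,\opt\alpha)$ of the optimality system satisfies \eqref{eq:oc}, and $L_{\nabla J}$ refers to the $Q$-norm. The seven parts of that assumption then supply our hypotheses, with the same constants.
\begin{itemize}
    \item Its parts (i)--(iii) require $S_u$ to be $C^1$ and $L_{S_u}$-Lipschitz, and the two tracking inequalities to hold, on the larger set $B(\opt\alpha,2r_\alpha)\cap\dom R$.
    \item Its part (iv) requires $\nabla J$ to be $L_{\nabla J}$-Lipschitz, and $\Phi$ to be $\gamma_\alpha$-strongly convex with an $L_\alpha$-Lipschitz gradient on $D$. This implies \eqref{eq:growth} and \eqref{eq:smooth}. It also requires $R$ to be locally prox-$\sigma$-contractive, which, as $P(\opt\alpha)=\opt\alpha$, is \eqref{eq:prox} on $B(\opt\alpha,r_\alpha)\cap\dom R$.
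    \item Its part (v) defines $N_{\nabla S_u}$ and $N_{\nabla J}$ as maxima over this last set, which contains $D$. It also imposes the relative initialisation bounds, which say exactly that $e_0\le d_0$.
    \item Its part (vi) is $\alpha^0\in D$, and its part (vii) is our step length condition \ref{it:step}.
\end{itemize}
Finally, $\gamma_\alpha\le L_\alpha$ follows from \eqref{eq:growth}, \eqref{eq:smooth}, and the Cauchy--Schwarz inequality, unless $D=\{\opt\alpha\}$. In that case $\dom R=\{\opt\alpha\}$ by convexity, so $\alpha^n=\opt\alpha$ for all $n$. Then $e_0\le d_0=0$ and inner tracking give $u^n=\opt u$ for $n\ge1$, and there is nothing to prove.

\begin{remark}[Convexity]
Our proof evaluates $\nabla\Phi$ only at $\alpha^n$ and $\opt\alpha$, and uses the convexity of neither $J$ nor $\Phi$. For example, on $\R$, the derivative $\Phi'(\alpha)=\alpha(2+\sin(1/\alpha))$, $\Phi'(0)=0$, satisfies \eqref{eq:growth} and \eqref{eq:smooth} at $\opt\alpha=0$ with $\gamma_\alpha=1$ and $L_\alpha=3$. Yet $\Phi''$ is unbounded below in every neighbourhood of zero.
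\end{remark}

\begin{remark}[Initialisation]
The condition $e_0\le d_0$ of \cite{SV25} demands more accurate first inner and adjoint steps the closer $\alpha^0$ is to $\opt\alpha$. The condition $e_0\le r$ of Theorem~\ref{thm:main}\,\ref{it:absolute} holds for every initial iterate close enough to $(\opt u,\opt p,\opt\alpha)$. Indeed, for such an iterate, the tracking inequalities with $\alpha_1=\opt\alpha$ and $\alpha_2=\alpha^0$ give in turn
\begin{align*}
    \kappa_u\norm{u^1-S_u(\alpha^0)}_Q
    &\le\norm{u^0-\opt u}_Q+\pi_ud_0,\\
    \kappa_p\norm{p^1-\nabla S_u(\alpha^0)}_{Q^{-1}}
    &\le\norm{p^0-\opt p}_{Q^{-1}}+C_S\norm{u^1-S_u(\alpha^0)}_Q+\pi_pd_0.
\end{align*}
\end{remark}

\subsection{Rate of convergence}
\label{sec:rate}

The quantitative form of the original theorem, \cite[Lemmas 2.10 and 2.11]{SV25}, is
\[
    (1+\sigma\varepsilon_\sigma)d_{n+1}^2\le d_n^2
    \quad\text{with}\quad
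    \varepsilon_\sigma:=\mu-C_\alpha^2/\mu.
\]
Put $t:=1-\rho=\sigma(\mu-C_\alpha)\in(0,1)$. Then $\sigma\varepsilon_\sigma=t(1+C_\alpha/\mu)<2t$, and so
\[
    (1+\sigma\varepsilon_\sigma)\rho^2<(1+t)^2(1-t)^2<1.
\]
Theorem~\ref{thm:main}\,\ref{it:relative} therefore gives this stepwise estimate as well, with a strictly smaller contraction factor for every admissible $\sigma$.

\end{document}
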